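# Uniqueness of the Triangle Law for Unitary Ensembles and for Log-Gases with Even Confinement

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large random matrices with the density $\exp[-\beta\,{\rm Tr}V(H)]$ are considered for a continuous, possibly size-dependent confinement potential $V$. For $\beta=2$ the triangle form is proved to be the only spectrum-averaged two-level correlation function with level compressibility $1/2$. More generally, for $\beta=2$, if a window holding a fraction $0<p<1$ of the spectrum has the number variance of independent levels, its levels form a randomly diluted lattice. For every $\beta>0$ the same is proved for an even $V$ and the window $(0,\infty)$.

---

The spectrum of a disordered system at the Anderson transition is neither as rigid as that of a metal nor as random as that of an insulator. The level number variance grows linearly, $\Sigma_2=\chi\bar N$, with a level compressibility $0<\chi<1$. Three random matrix ensembles (RME) have served as models of this behavior: power-law banded matrices [1], matrices with a preferential basis [2], and invariant matrices,
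$$P(H)\propto\exp[-\beta\,{\rm Tr}V(H)],\tag{1}$$
with the weak confinement $V(x)\simeq\gamma^{-1}\ln^2|x|$ [3]. In the last case the compressibility comes from correlations between levels of opposite sign [4].

Kravtsov and Muttalib [5] argued that these ensembles form one class. They took the limit $\gamma\to\infty$ of the invariant ensemble [6,7] and averaged over the position in the spectrum. For $\beta=1,2,4$ this gave a two-level correlation function (TLCF) of triangle form,
$$Y(s)=-(1-2|s|)_+,\qquad \chi=1+\int Y(s)\,ds=\tfrac12,\tag{2}$$
where $y_+=\max(y,0)$. The value $1/2$ had been predicted for infinitely sparse eigenfunctions [8], and they proposed Eq. (2) as generic in that limit.

The proposal cannot hold in full generality. For banded matrices $\chi$ tends to $1$ in the sparse limit [9]. Nor does $\chi=1/2$ fix the TLCF of a general spectrum, since the semi-Poisson statistics [10] has this compressibility and $Y(s)=-e^{-4|s|}$.

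This leaves a question which, to our knowledge, has not been raised. Is the triangle an accident of the log-squared potential, or must *every* ensemble of the form (1) with $\chi=1/2$ have it? The calculations of Refs. [3,6,7,11] concern particular potentials. The results for general weights that we know of give concentration inequalities [12] or characterize scaling limits at a point of a fixed weight [13]. For one-dimensional particle systems, periodic order is known to follow from *bounded* number fluctuations [14].

In this Letter we derive periodic order from *maximal* number fluctuations. For $\beta=2$ and any potential, $\chi=1/2$ forces Eq. (2) and determines the whole local statistics. For arbitrary $\beta$ we prove the corresponding statement for even potentials, with $\chi$ measured on the positive half of the spectrum.

We begin with the definitions. The levels of an $M\times M$ matrix from Eq. (1) have a density proportional to
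$$\prod_{i<j}|x_i-x_j|^\beta\prod_i e^{-\beta V(x_i)},\tag{3}$$
which makes sense for any fixed $\beta>0$. Throughout, $V$ is real and continuous, and $e^{-\beta V}$ has finite moments. Otherwise $V$ may depend on $M$ in any way. All limits refer to $M\to\infty$.

Let $N(A)$ be the number of levels in a set $A$ and $\Sigma_2(A)$ its variance. The spectrum is unfolded by $\varepsilon(x)=\langle N((-\infty,x))\rangle$. The *statistics smoothed over $A$* is the law of the unfolded levels seen from a uniformly random point of $\varepsilon(A)$. Its convergence means convergence in law of point processes. If $R_2$ is the two-level density of the unfolded levels, the smoothed TLCF is
$$Y_M(s)=\frac1M\int_0^{M-|s|}[R_2(\varepsilon,\varepsilon+|s|)-1]\,d\varepsilon .\tag{4}$$

The *diluted lattice* $\mathcal L_p$ is obtained by cutting the line into cells of length $p$, with a uniformly random offset. Each cell independently receives one uniformly placed level with probability $p$, and is otherwise empty. The TLCF of $\mathcal L_p$ is $-(1-|s|/p)_+$, which is Eq. (2) for $p=1/2$.

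**Theorem 1.** *Let $\beta=2$, and let $A=A_M$ be a union of $o(M)$ intervals. Suppose that for some $0<p<1$*
$$\langle N(A)\rangle=pM+o(M),\qquad \Sigma_2(A)=p(1-p)M+o(M).\tag{5}$$
*Then the statistics smoothed over $A$ tends to $\mathcal L_p$, and that smoothed over the complement $A^c$ tends to $\mathcal L_{1-p}$. For every $s$,*
$$Y_M(s)\to-(p-|s|)_+-(1-p-|s|)_+ .$$

**Theorem 2.** *Let $\beta=2$. Suppose that $Y_M\to Y$ pointwise and $1+\int Y\,ds\ge1/2$. Then $Y$ is the triangle of Eq. (2), and the statistics smoothed over the whole spectrum tends to $\mathcal L_{1/2}$.*

**Theorem 3.** *Let $\beta>0$, let $V$ be even, and let $A=(0,\infty)$. Then $\Sigma_2(A)\le M/4=\frac12\langle N(A)\rangle$. If $\Sigma_2(A)=M/4-o(M)$, the statistics smoothed over the whole spectrum tends to $\mathcal L_{1/2}$.*

The variance in Eq. (5) is the binomial one, which $M$ independent levels would have. Theorem 1 says that a unitary ensemble can imitate independent levels in this one respect only by crystallizing.

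The hypotheses can be met. Take $V=\gamma^{-1}\ln^2(1+|x|)$, and multiply $e^{-\beta V}$ by $p$ for $x>1$ and by $1-p$ for $x<-1$, interpolating linearly in between. As $\gamma\to\infty$ at fixed $M$, the ordered values of $\ln|x_j|$ acquire spacings $\gamma/2$ and fluctuations of order $\sqrt\gamma$, as in Refs. [6,7]. The signs then become independent, and are positive with probability $p$. Hence Eq. (5) holds for $A=(0,\infty)$ if $\gamma$ grows fast enough with $M$.

We first prove Theorem 1. The idea is that the spectrum traces a curve of limited length on a sphere, and that Eq. (5) uses up all of this length.

Let $q_0,\dots,q_{M-1}$ be the orthonormal polynomials for the weight $e^{-2V}$, and let $v(x)\in\mathbb R^M$ be the unit vector along $(q_0(x),\dots,q_{M-1}(x))$. The unfolded levels are determinantal [15], with the kernel $C(\varepsilon,\varepsilon')=v(x)\cdot v(x')$. For a set $J$ of energies put
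$$Q_J=\int_J vv^T\,d\varepsilon .$$
Then $Q_{\mathbb R}=1$, and $Q_J$ has the same nonzero eigenvalues as the kernel $C$ acting on $L^2(J,d\varepsilon)$. With $p_M=\langle N(A)\rangle/M$ we have
$$\Sigma_2(A)={\rm Tr}\,Q_A(1-Q_A)=Mp_M(1-p_M)-{\rm Tr}(Q_A-p_M)^2.\tag{6}$$
Thus Eq. (5) gives
$$\Delta\equiv{\rm Tr}(Q_A-p)^2={\rm Tr}\big(Q_{A^c}-(1-p)\big)^2=o(M).\tag{7}$$

By Crofton's formula, the length $\ell$ of the spherical curve $v(x)$ is $\pi$ times its mean number of intersections with a random hyperplane through the origin. This is the formula used by Edelman and Kostlan [16] to count zeros of random polynomials. Here the intersections are real zeros of a polynomial of degree at most $M-1$, so
$$\ell\le\pi(M-1).\tag{8}$$

Since $q_1/q_0$ is strictly monotone, the arc length $\theta\in(0,\ell)$ can serve as the energy variable. Let $\mu$ be the measure $d\varepsilon$ in this variable, and let $G(\theta,\theta')=v(\theta)\cdot v(\theta')$. The angle between two points of the curve is at most the arc length between them. Therefore
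$$G(\theta,\theta')^2\ge f(\theta-\theta'),\qquad f(u)=\begin{cases}\cos^2u,&|u|\le\pi/2,\\0,&\text{otherwise.}\end{cases}\tag{9}$$
Also $\int G(\theta,\theta')^2d\mu(\theta')=1$, so any interval of length $\pi/2$ has $\mu$-mass at most $2$.

Define $\nu=\mu/p$ on $A$ and $\nu=\mu/(1-p)$ on $A^c$. Its total mass is $2M+o(M)$. Fix $R\ge\pi$, let $J(\theta)=(\theta-R,\theta+R)\cap(0,\ell)$, and put
$$g(\theta)=\int_{J(\theta)}G(\theta,\theta')^2\,d\nu(\theta').$$
This function is bounded by $1/\min(p,1-p)$. We claim that
$$\int_0^\ell(g-1)_+\,d\theta=o(M).\tag{10}$$

If $J(\theta)\subset A$, then $g(\theta)\le\|Q_{J(\theta)}\|/p$. For disjoint intervals $J_k\subset A$, the top eigenfunctions of $C$ on the $J_k$ are orthonormal in $L^2(A,d\varepsilon)$. Jensen's inequality for the convex function $(y-p)_+^2$ therefore gives
$$\sum_k(\|Q_{J_k}\|-p)_+^2\le{\rm Tr}(Q_A-p)_+^2\le\Delta .$$
Apply this to those intervals $J(\theta+2Rk)$ that lie in $A$, and integrate over $0<\theta<2R$. The integral of $(g-1)_+^2$ over $\{\theta:J(\theta)\subset A\}$ is then at most $2R\Delta/p^2$. The same argument applies to $A^c$. The remaining $\theta$ lie within $R$ of one of the $o(M)$ endpoints of $A$. Equations (7), (8) and the Cauchy–Schwarz inequality now give Eq. (10).

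Since $\int f=\pi/2$, and $\nu$ has bounded mass near the two ends of the curve, Eqs. (8)–(10) yield
$$\pi M-o(M)\le\int_0^\ell f*\nu\,d\theta\le\int_0^\ell g\,d\theta\le\ell+o(M)\le\pi M+o(M).\tag{11}$$
Every step in this chain is thus an equality up to $o(M)$. Using $f*\nu\le g$ and Eq. (10) once more, we obtain
$$\int_0^\ell\Big[\,|f*\nu-1|+(g-f*\nu)\Big]d\theta=o(M).\tag{12}$$

We now localize Eq. (12). The local mass of $\mu$ is bounded, so Markov's inequality and a diagonal argument in $R$ give a set of "good" centers $\theta_0$, of $\mu$-mass $M-o(M)$, with two properties. For every fixed $R$, and uniformly over good centers, the integral in Eq. (12) restricted to $J(\theta_0)$ tends to zero. Moreover, for large $M$ the interval $J(\theta_0)$ has full length and lies entirely in $A$ or in $A^c$.

Take any sequence of good centers, say in $A$, and move them to $\theta=0$. Along a subsequence, $\nu$ converges vaguely and the Lipschitz kernels $G$ converge locally uniformly. The limit of $G$ is the Gram kernel of a curve $v(\theta)$ with speed at most one on the unit sphere of a Hilbert space. By Eq. (12) and continuity, the limits satisfy
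$$f*\nu\equiv1,\qquad G(\theta,\theta')^2=f(\theta-\theta')\quad(\theta\in\mathbb R,\ \theta'\in{\rm supp}\,\nu).\tag{13}$$

These equations force $\nu$ to be a lattice. For $\theta_1\in{\rm supp}\,\nu$, the vectors $v(\theta_1)$ and $v(\theta_1+\pi/2)$ are orthogonal. Between them the curve must therefore follow a great circle at unit speed. Suppose that $\theta_2=\theta_1+\omega$ is also in the support, with $0<\omega<\pi/2$. The two quarter circles overlap, so they belong to one great circle, and
$$G(\theta_2+\pi/2,\theta_1)^2=\sin^2\omega>0=f(\omega+\pi/2).$$
This contradicts Eq. (13).

Hence $\nu$ consists of atoms at least $\pi/2$ apart. Evaluating $f*\nu=1$ at an atom shows that its mass is one. Evaluating it midway between neighboring atoms shows that their distance is exactly $\pi/2$. The atoms extend in both directions because $f*\nu$ never vanishes. By Eq. (13), the vectors at different atoms are orthogonal.

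In the unfolded variable each atom becomes a cell of length $p$. Along a further subsequence the offset of these cells converges. Away from the cell boundaries, $C$ then tends to $1$ for two points of the same cell and to $0$ otherwise. This is the kernel of $\mathcal L_p$ with a fixed offset. All correlation functions are bounded by one, so the point processes converge as well.

Finally, shift the center by an additional amount uniform on $(0,p)$. This changes the smoothed statistics by $o(1)$, since $A$ has $o(M)$ endpoints. It also makes the limit equal to $\mathcal L_p$, with the TLCF $-(1-|s|/p)_+$, for every subsequence. The same reasoning on $A^c$ completes the proof of Theorem 1.

In Theorem 2 no set $A$ is given, and we have to construct one. Let $K(x,y)$ be the projection kernel in the original energy variable, and let $W(J,S)=\int_J\int_SK^2\,dx\,dy$. Then $\Sigma_2(J)=W(J,J^c)$. We need the bound
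$$W(J,S)\le2\quad\text{for }J=[c-r,c+r],\quad S\subset\{y:|y-c|\ge3r\}.\tag{14}$$
It is a variant of the usual variance estimates from the Christoffel–Darboux formula [12].

The operator $X=1_JK1_S=1_J(K-\frac12)1_S$ has norm at most $1/2$. Consider the kernel
$$X(x,y)-\frac{x-c}{r}\,X(x,y)\,\frac{r}{y-c}=\frac{y-x}{y-c}\,X(x,y).$$
The left side shows that its norm is at most $2/3$. The right side has rank at most two by the Christoffel–Darboux formula. Its squared Hilbert–Schmidt norm is therefore at most $8/9$. Since $|y-x|\ge\frac23|y-c|$, Eq. (14) follows.

Divide the real axis into consecutive intervals $I_1,\dots,I_n$. Bisect each bounded one at its midpoint in the *original* variable $x$, and let $A$ be the union of $I_1$ and all the right halves. Take $x\in I_i$ and $y\in I_j$ with $i<j$. Unless $x\in A$ and $y\in A^c$, either $x$ lies in a left half or $y$ lies in a right half. Equation (14) covers both cases, so
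$$\sum_i\Sigma_2(I_i)=2\sum_{i<j}W(I_i,I_j)\le2\Sigma_2(A)+8n.\tag{15}$$

Now cut the unfolded spectrum by a grid of spacing $L$ with a uniformly random offset. The mean of the left side of Eq. (15) is
$$M\Big[1+\int(1-|s|/L)_+\,Y_M(s)\,ds\Big].$$
As $-1\le Y_M\le0$, the bracket tends to a limit of at least $1/2$ for every $L$. Letting $L$ grow slowly, we find partitions with $n=o(M)$ and $\Sigma_2(A)\ge M/4-o(M)$. By Eq. (6) this forces Eq. (5) with $p=1/2$. Theorem 2 now follows from Theorem 1.

We turn to Theorem 3, where no kernel is available. Write $x_j=\sigma_je^{u_j}$ with $\sigma_j=\pm1$ and $u_1<\dots<u_M$. We show first that maximal fluctuations drive the $u_j$ far apart, and then that they confine each $u_j$ to a cell of its own.

Fix the $u_j$. Since $V$ is even, the signs form an antiferromagnetic chain in zero field, with the weight
$$\exp\Big[-\sum_{i<j}\kappa(u_j-u_i)\sigma_i\sigma_j\Big],\qquad\kappa(u)=\frac\beta2\ln\coth\frac u2 .$$
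The function $\kappa$ is strictly convex, and $\kappa(u)=\int_u^\infty(l-u)\kappa''(l)\,dl$. On intervals $B=(y,y+l)$ introduce the positive measure $d\lambda=\frac12\kappa''(l)\,dy\,dl$. The weight becomes
$$\exp\Big[-\int(S_B^2-n_B)\,d\lambda(B)\Big],\tag{16}$$
where $n_B$ is the number of $u_j$ in $B$ and $S_B$ is the sum of their signs. Until the $u_j$ are released, brackets denote averages with this weight.

Introduce heights by $h_j-h_{j-1}=\sigma_j$. Height sequences of a fixed parity are closed under pointwise maximum and minimum, and Eq. (16) is a product of log-concave functions of height differences. The FKG and Holley inequalities [17] therefore apply. Once some heights are fixed, the others are positively correlated, and their means increase with the fixed values.

Fixing one height to zero shows that $\langle S_BS_{B'}\rangle\le0$ for adjacent intervals. Thus the defect
$$d(B)=n_B-\langle S_B^2\rangle$$
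is superadditive on adjacent intervals. It vanishes for a single spin, so it is nonnegative and increases with $B$. The number of positive levels is $(M+S_{\mathbb R})/2$. Consequently $M-4\Sigma_2(A)$ equals the average of $d(\mathbb R)$ over the $u_j$. This proves $\Sigma_2(A)\le M/4$.

The next step is to show that crowded levels always produce a defect. *For $D,\eta>0$ there is $c=c(\beta,D,\eta)>0$ with the following property. If an interval $I$ of length $3D$ contains $n$ of the $u_j$, and at least $\max(2,\eta n)$ of them lie in its middle third, then*
$$d(I)\ge cn.\tag{17}$$

Suppose instead that $d/n\to0$ along a sequence of such configurations, where $d=d(I)$. Let $U$ be the part of the integral in Eq. (16) that comes from intervals $B\subset I$ containing the middle third. These intervals have total mass $\lambda_0\in(0,\infty)$, which depends only on $\beta$ and $D$.

For $0\le t\le1$, multiplying Eq. (16) by $e^{tU}$ leaves a weight of the same form with a positive measure. Its defects are nonnegative, so the mean of $U$ under it is nonpositive. Hence $\langle e^{tU}\rangle$ is nonincreasing on $[0,1]$, and $\langle e^{U/n}\rangle\le1$. We also have $U/n\ge-\lambda_0$ and $\langle U\rangle\ge-\lambda_0d$. The inequality $e^y\ge1+y+\frac12e^{-\lambda_0}y^2$, valid for $y\ge-\lambda_0$, gives
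$$\langle(U/n)^2\rangle\le2\lambda_0e^{\lambda_0}\,d/n\to0.\tag{18}$$

On the other hand, a small defect makes the signs nearly independent. Number the spins in $I$ from $1$ to $n$, set $h_0=0$, and let $m_j$ be the mean of $\sigma_j$ given $\sigma_1,\dots,\sigma_{j-1}$. Revealing these spins one at a time gives the martingale expansion
$$h_k=\sum_{j\le k}(\sigma_j-m_j)\,r_{jk}.$$
Here $2r_{jk}$ is the change in the conditional mean of $h_k$ when $h_j$ is raised by $2$. This change is nonnegative, and is at most the change caused by raising all of $h_0,\dots,h_j$ by $2$. So $0\le r_{jk}\le1$. From
$$\sum_{j\le k}\big\langle1-(1-m_j^2)r_{jk}^2\big\rangle=k-\langle h_k^2\rangle\le d$$
we get $\sum_{j\le k}\langle m_j^2\rangle\le d$ and $\sum_{j\le k}\langle1-r_{jk}\rangle\le d$.

Couple the spins successively to independent fair signs $\tau_j$, so that $\sigma_j\ne\tau_j$ with conditional probability $|m_j|/2$. Orthogonality of martingale differences gives
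$$\Big\langle\Big(h_k-\sum_{j\le k}\tau_j\Big)^2\Big\rangle\le2\sum_{j\le k}\big\langle1-r_{jk}+|m_j|\big\rangle\le2d+2\sqrt{nd}=o(n).$$
Let $\tilde U$ be $U$ evaluated on the $\tau_j$. It follows that $\langle|U-\tilde U|\rangle=o(n)$, and then Eq. (18) gives $\langle|\tilde U|\rangle=o(n)$.

But $\tilde U=2\sum_{i<j}\lambda_{ij}\tau_i\tau_j$, with $\lambda_{ij}=\lambda_0$ for pairs in the middle third. Hence $\langle\tilde U^2\rangle\ge\lambda_0^2\eta^2n^2$. The eighth moment of a simple random walk gives $\langle\tilde U^4\rangle=O(n^4)$. These two bounds contradict $\langle|\tilde U|\rangle=o(n)$ by Hölder's inequality. This proves Eq. (17).

Tile the $u$-axis by intervals of length $D$, and apply Eq. (17) to each tile together with its two neighbors. By superadditivity, at most $3d(\mathbb R)/c+3\eta M$ levels share a tile with another level.

From now on the $u_j$ are random and $\Sigma_2(A)=M/4-o(M)$, so that $d(\mathbb R)$ has mean $o(M)$. The parameter $\eta$ is arbitrary, and two tilings shifted by $D/2$ catch every pair closer than $D/2$. Call $u_j$ *$D$-isolated* if no other $u_i$ is within $D$ of it. We have shown that, for every $D$, the mean number of levels that are not $D$-isolated is $o(M)$. Put
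$$T_j=\sum_{i\ne j}e^{-|u_i-u_j|}.$$
The sum of $T_j$ over the $D$-isolated levels is at most $2M/(e^D-1)$. Thus $T_j\to0$ in probability when the index $j$ is chosen uniformly.

Large gaps within one sample do not yet give fixed cells. To obtain them we take an independent sample $x'$ and exchange levels between the two, a device familiar from random surfaces [18]. We claim that, for a uniformly chosen $j$,
$$u_{j+1}-u'_j\to+\infty\quad\text{in probability.}\tag{19}$$

Consider the exchange
$$(x,x')\mapsto\big((x'_1,\dots,x'_j,x_{j+1},\dots,x_M),\ (x_1,\dots,x_j,x'_{j+1},\dots,x'_M)\big).\tag{20}$$
The potential cancels, and the joint density is multiplied by
$$\frac{\Phi(x',x)\,\Phi(x,x')}{\Phi(x,x)\,\Phi(x',x')},\qquad\Phi(a,b)=\prod_{i\le j<k}|1-a_i/b_k|^\beta .\tag{21}$$

First consider the event that $|u_{j+1}-u'_j|\le D$ and $T_{j+1},T'_j\le\delta$, with $\delta$ small in terms of $\beta$ and $D$. Reversing the sign of $x'_j$ changes the density by a factor between $1/2$ and $2$. At the cost of a factor $3$ in probability, we may therefore assume that $x'_j$ and $x_{j+1}$ have opposite signs. Their factor in Eq. (21) is then at least one. All the other ratios $|a_i/b_k|$ add up to $O(\delta e^D)$, so Eq. (21) is at least $1/2$.

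After the exchange, the $j$-th and $(j+1)$-th values of $u$ in the first sample are within $D$ of each other. The exchange, followed by ordering these two levels, is at most two-to-one. Our event thus has probability at most $12\,{\rm Prob}(u_{j+1}-u_j\le D)$, which tends to zero. We conclude that ${\rm Prob}(|u_{j+1}-u'_j|\le D)\to0$ for every $D$.

It remains to treat $u'_j>u_{j+1}+D$. Fix the union $z_1<\dots<z_{2M}$ of the two samples, and give a point the charge $e_a=+1$ or $-1$ according to its sample. The neutral assignments have weights proportional to $\prod_{a<b}|z_a-z_b|^{\beta e_ae_b/2}$, or equivalently to $e^{-\mathcal E}$ with
$$\mathcal E=\frac\beta4\iint_{y<y'}\frac{Z(y,y')^2-Z_0(y,y')^2}{(y'-y)^2}\,dy\,dy'.\tag{22}$$
Here $Z$ is the charge in $(y,y')$, and $Z_0$ is the same quantity for alternating charges. To check Eq. (22), expand the squares and restrict $y'-y<\Lambda$. The intervals containing two points at distance $r$ have measure $\ln(\Lambda/r)-1+r/\Lambda$. The terms independent of $r$ cancel by neutrality, and one then lets $\Lambda\to\infty$.

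The number $Z_0^2$ is $0$ or $1$ according to the parity of $Z$, so the integrand is nonnegative. Since $\mathcal E=0$ for alternating charges, the partition function is at least one. The mean of $\mathcal E$ is therefore at most the entropy, which is at most $M\ln4$.

Let $k(t)=\#\{i:u_i<t\}-\#\{i:u'_i<t\}$. Suppose that an interval $[t,t+1]$ with integer $t$ contains no $u_i$ or $u'_i$, and that $k(t)\ge2$. The region $e^t<-y,\,y'<e^{t+1}$ then contributes at least a fixed positive constant to Eq. (22). At most $2M$ unit intervals contain a level. Hence the mean number of unit intervals on which $k\ge2$ throughout is at most $C_\beta M$.

If $u'_j>u_{j+1}+D$, then $k\ge2$ on $(u_{j+1},u_{j+1}+D)$. For $D$-isolated $u_{j+1}$ these stretches are disjoint, and each contains at least $D-2$ unit intervals. Therefore
$${\rm Prob}(u'_j>u_{j+1}+D)\le\frac{C_\beta}{D-2}+o(1).$$
Letting $D\to\infty$ proves Eq. (19).

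We can now finish the proof. After discarding $o(M)$ indices, Eq. (19) and $T_j,T_{j+1}\to0$ hold uniformly in the remaining $j$, as they do with the samples interchanged. With probability $1-o(1)$, the exchange (20) then preserves the ordering and Eq. (21) is $1+o(1)$. The exchange is a volume-preserving involution, so it changes the joint law by $o(1)$ in total variation. In other words, $(x_1,\dots,x_j)$ and $(x_{j+1},\dots,x_M)$ are asymptotically independent.

Define increasing thresholds $t_j$ by ${\rm Prob}(u_j>t_j)={\rm Prob}(u_{j+1}<t_j)$. The square of this probability is at most ${\rm Prob}(u'_j>u_{j+1})$. For all but $o(M)$ indices, the fixed shell $t_{j-1}<\ln|x|<t_j$ thus contains $x_j$ with probability $1-o(1)$. There are only $M$ levels, so for all but $o(M)$ of these shells the mean number of other levels in the shell is $o(1)$.

Since $V$ is even, such a shell unfolds into two intervals of length $\frac12+o(1)$, one on each half-axis. The level $x_j$ is asymptotically uniform on their union. Consecutive shells give adjacent cells, and their levels are asymptotically independent. Smoothing makes the offset uniform, and we obtain $\mathcal L_{1/2}$. This proves Theorem 3.

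Let us comment on the scope of these results. The existence of the limit in Theorem 2 is automatic along a subsequence. Indeed, $G^2$ is 1-Lipschitz in the arc length, so Eq. (8) gives $|Y_M(s)-Y_M(s')|\le\pi|s-s'|$. Theorem 2 excludes the semi-Poisson TLCF as the spectrum-averaged limit of any ensemble (1) with $\beta=2$.

In both proofs the cells appear before any smoothing. The dependence on the position in the spectrum, regarded in Ref. [5] as special to the log-squared model, is therefore unavoidable under our hypotheses.

The trace form of Eq. (1) is essential, because a Haar rotation makes any eigenvalue distribution invariant. For $\beta\ne2$ we have not treated potentials that are not even, or the compressibility defined by integrating the TLCF. We obtain no rate of convergence and make no statement about eigenvectors.

In conclusion, the triangle law is the only spectrum-averaged TLCF with $\chi=1/2$ in the unitary ensembles of Eq. (1). For these ensembles, binomial number fluctuations in a macroscopic window force the local statistics to be that of a diluted lattice. For even potentials and the half-spectrum window, this holds at every $\beta>0$.

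---

[1] A. D. Mirlin, Y. V. Fyodorov, F.-M. Dittes, J. Quezada, and T. H. Seligman, Phys. Rev. E **54**, 3221 (1996).

[2] M. Moshe, H. Neuberger, and B. Shapiro, Phys. Rev. Lett. **73**, 1497 (1994).

[3] K. A. Muttalib, Y. Chen, M. E. H. Ismail, and V. N. Nicopoulos, Phys. Rev. Lett. **71**, 471 (1993).

[4] C. M. Canali and V. E. Kravtsov, Phys. Rev. E **51**, R5185 (1995).

[5] V. E. Kravtsov and K. A. Muttalib, Phys. Rev. Lett. **79**, 1913 (1997); cond-mat/9703167.

[6] C. M. Canali, Phys. Rev. B **53**, 3713 (1996).

[7] E. Bogomolny, O. Bohigas, and M. P. Pato, Phys. Rev. E **55**, 6707 (1997).

[8] J. T. Chalker, V. E. Kravtsov, and I. V. Lerner, Pis'ma Zh. Eksp. Teor. Fiz. **64**, 355 (1996).

[9] A. D. Mirlin and F. Evers, Phys. Rev. B **62**, 7920 (2000).

[10] E. Bogomolny, U. Gerland, and C. Schmit, Phys. Rev. E **59**, R1315 (1999).

[11] J. Choi and K. A. Muttalib, arXiv:1006.1141.

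[12] J. Breuer and M. Duits, Adv. Math. **265**, 441 (2014); arXiv:1301.2061.

[13] B. Eichinger, M. Lukić, and H. Woracek, arXiv:2409.18045.

[14] M. Aizenman, S. Goldstein, and J. L. Lebowitz, J. Stat. Phys. **103**, 601 (2001).

[15] M. L. Mehta, *Random Matrices* (Academic Press, Boston, 1991).

[16] A. Edelman and E. Kostlan, Bull. Amer. Math. Soc. **32**, 1 (1995).

[17] C. M. Fortuin, P. W. Kasteleyn, and J. Ginibre, Commun. Math. Phys. **22**, 89 (1971); R. Holley, *ibid.* **36**, 227 (1974). We use the following statements for probability weights on a finite distributive lattice. If $w(h\vee h')w(h\wedge h')\ge w(h)w(h')$, increasing functions are positively correlated. If $w_2(h\vee h')w_1(h\wedge h')\ge w_2(h)w_1(h')$, the mean of an increasing function under $w_2$ is at least its mean under $w_1$.

[18] S. Sheffield, *Random Surfaces*, Astérisque **304** (2005).
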